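# A short proof of the local and q-superlinear convergence of DFP- and BFGS-related collinear scaling algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ariyawansa (1990) showed that two collinear scaling iterations, which extend the DFP and BFGS methods, converge locally and q-superlinearly to a stationary point at which the Hessian is positive definite and near which it is Lipschitz continuous. We give one short, self-contained proof for both iterations under the same hypotheses. An exact formula for the scaling parameter replaces Sorensen's interpolation estimates. One inequality for $\operatorname{tr}(B+B^{-1})$ replaces all the matrix estimates, and it does not distinguish between the two updates. As in the original, the superlinear rate holds for every well-defined run with summable errors, whatever the positive definite initial matrix.

*Key words:* Quasi-Newton methods, collinear scalings, conic approximations, local and q-superlinear convergence, trace potential.

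## 1. Introduction

We study iterative methods for the problem

$$\text{find a local minimizer } x_* \text{ of } f:\mathbb R^n\to\mathbb R,\qquad f\in C^1(\mathbb R^n). \tag{1.1}$$

A collinear scaling algorithm substitutes $x=x_k+w/(1+h_k^{\mathrm T}w)$ and minimizes a quadratic model in $w$ with Hessian $B_k$. The vector $h_k$ allows the model to match function values, as well as gradients, at the last two iterates. Such methods originate with Davidon [6]. Sorensen [11] proved local q-superlinear convergence for one of them, related to the BFGS method.

Ariyawansa [1] derived a class containing analogues of both DFP and BFGS. His main result concerns their direct iterations, without line search, when $f''(x_*)$ is positive definite and $f''$ is Lipschitz continuous near $x_*$. It has two parts.

- With sufficiently accurate starting data, the errors contract by any prescribed factor [1, Theorems 3.9, 3.12].
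- Whenever the iteration is well-defined and its errors are summable, convergence is q-superlinear [1, Theorems 4.4, 4.6].

The analysis was later extended to a Broyden class of updates [3] and to direct least-change secant updates [2].

The proof in [1] takes from Sorensen [11] three results on the scaling parameter $\gamma_k$ and a lemma that bounds the inverse matrices. It also uses the bounded deterioration lemma of Broyden, Dennis and Moré [4] and the characterization of superlinear convergence of Dennis and Moré [7]. The step factor $\lambda_k$ is controlled by a recursion inside an induction with five conditions on the constants. The BFGS case needs a second, parallel argument.

We prove all four theorems without quoting any of these results. There are three simplifications.

1. The identity $\gamma=(\rho+p)/(\rho+q)$, where $p$ and $q$ are the first-order Taylor remainders at the two ends of a step, makes $\gamma=1+O(\|s\|)$ immediate.
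2. A direct bound on $h_{k+1}$ removes the recursion for $\lambda_k$.
3. The function $\operatorname{tr}(B+B^{-1})$ is unchanged by inversion, so one inequality serves DFP and BFGS. It bounds $B_k$ and $B_k^{-1}$ together, and the term it subtracts at each step bounds the error ratio.

Trace arguments have a long history, going back to Powell [8]. To our recollection, the sum of the traces of the scaled matrix and its inverse occurs in Ritter's work on variable metric methods [9]. We have not checked this against his text, and we claim no novelty for the function.

Byrd and Nocedal [5] used the single potential $\operatorname{tr}B-\ln\det B$ to obtain both boundedness and the Dennis–Moré condition. Their argument offers the shortest alternative we know for the matrix part of the proof. It needs a determinant formula and a separate passage between the two updates, and it leaves $\gamma_k$ and $\lambda_k$ to be treated. Our quantity $\nu$ is the square of the closeness measure of Rodomanov and Nesterov [10, equations (4), (14)]. A non-recursive bound on $\lambda_k$ similar to ours appears in the proof of [1, Theorem 4.3(v)].

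Section 2 states the iterations. Section 3 proves the estimates and local q-linear convergence. Section 4 deduces q-superlinear convergence.

## 2. The two iterations

Vector norms are Euclidean, matrix norms are spectral, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Positive definite matrices are understood to be symmetric.

For positive definite $M$ and vectors with $u^{\mathrm T}w\ne0$, put

$$U(M;u,w):=P^{\mathrm T}MP+\frac{ww^{\mathrm T}}{u^{\mathrm T}w},\qquad P:=I-\frac{uw^{\mathrm T}}{u^{\mathrm T}w}. \tag{2.1}$$

This matrix does not change when $u$ and $w$ are multiplied by the same nonzero number. It is positive definite if $u^{\mathrm T}w>0$, because $Pz=z$ whenever $w^{\mathrm T}z=0$. With $N:=M^{-1}$, we have the classical formula

$$U(M;u,w)^{-1}=N-\frac{Nww^{\mathrm T}N}{w^{\mathrm T}Nw}+\frac{uu^{\mathrm T}}{u^{\mathrm T}w}. \tag{2.2}$$

To check it, note that the right side sends $w$ to $u$, and sends each $z\perp u$ to a vector $N(z-cw)\perp w$, with $c$ a scalar. The matrix (2.1) sends these vectors back to $w$ and $z$.

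We write $g_k:=f'(x_k)$ and $H_k:=B_k^{-1}$.

**Iteration 2.1.** Choose $x_0$, $h_0$ and a positive definite $B_0$. For $k=0,1,\dots$ compute

$$\lambda_k=\frac1{1-h_k^{\mathrm T}H_kg_k},\qquad s_k=-\lambda_kH_kg_k,\qquad x_{k+1}=x_k+s_k,$$

$$\Delta_k=f(x_k)-f(x_{k+1}),\qquad \rho_k=\sqrt{\Delta_k^2-(g_k^{\mathrm T}s_k)(g_{k+1}^{\mathrm T}s_k)},\qquad \gamma_k=\frac{-g_k^{\mathrm T}s_k}{\Delta_k+\rho_k},$$

$$\tilde v_k=\gamma_ks_k,\qquad r_k=g_{k+1}-\gamma_k^{-2}g_k,\qquad h_{k+1}=\frac{\gamma_k^{-1}-1}{g_k^{\mathrm T}s_k}\,g_k,$$

and update the matrix by

$$B_{k+1}=U(B_k;\tilde v_k,r_k)\quad\text{(DFP form)}\qquad\text{or}\qquad H_{k+1}=U(H_k;r_k,\tilde v_k)\quad\text{(BFGS form)}.$$

The two forms are Iterations 3.1 and 3.2 of [1]. The iteration is *well-defined* if every $\rho_k$ is real and no denominator vanishes. As in [1], we set aside runs that terminate with $g_k=0$, so $g_k\neq0$ throughout.

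In any well-defined step,

$$\tilde v_k^{\mathrm T}r_k=\gamma_kg_{k+1}^{\mathrm T}s_k-\gamma_k^{-1}g_k^{\mathrm T}s_k=(\rho_k-\Delta_k)+(\rho_k+\Delta_k)=2\rho_k. \tag{2.3}$$

This number is a denominator, so it is positive. Hence all the matrices of a well-defined run are positive definite.

## 3. Local and q-linear convergence of the two iterations

In this section we estimate one step and then show that accurate starting data remain accurate. We use the smoothness hypothesis of [1].

**Assumption 3.1.** Near $x_*$, the function $f$ is twice differentiable and $f''$ is Lipschitz continuous. Moreover $f'(x_*)=0$, and $A:=f''(x_*)$ is positive definite.

The change of variable $x\mapsto A^{1/2}(x-x_*)$ preserves Iteration 2.1. It multiplies $s_k,\tilde v_k$ by $A^{1/2}$ and $g_k,r_k,h_k$ by $A^{-1/2}$, replaces $B_k$ by $A^{-1/2}B_kA^{-1/2}$, and leaves the scalars unchanged. Ratios of errors change by at most the fixed factor $(\|A\|\|A^{-1}\|)^{1/2}$. In the lemmas and in all proofs we may therefore take

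$$x_*=0,\qquad A=I,\qquad\text{so that}\qquad f''(x)=I+O(\|x\|),\qquad f'(x)=x+O(\|x\|^2). \tag{3.1}$$

Constants in $O(\cdot)$, and the meaning of "sufficiently small", depend only on $f$ and $n$. In particular they do not depend on the matrices.

The first lemma treats the interpolation. We drop the index $k$ and write $+$ for $k+1$.

**Lemma 3.2.** *Let Assumption 3.1 hold. Suppose that $\sigma:=\max\{\|x\|,\|x_+\|\}$ is sufficiently small and that $s:=x_+-x$ satisfies $g^{\mathrm T}s\ne0$. Then $\rho$ and $\gamma$ are well-defined and positive, and*

$$\gamma^{\pm1}=1+O(\|s\|),\qquad \tilde v=s+O(\sigma\|s\|),\qquad r=s+O(\sigma\|s\|). \tag{3.2}$$

**Proof.** Consider the Taylor remainders

$$p:=-\Delta-g^{\mathrm T}s=\int_0^1(1-t)\,s^{\mathrm T}f''(x+ts)s\,dt,\qquad q:=\Delta+g_+^{\mathrm T}s=\int_0^1t\,s^{\mathrm T}f''(x+ts)s\,dt.$$

Each equals $\frac12s^{\mathrm T}f''(x)s+O(\|s\|^3)$. Thus $p-q=O(\|s\|^3)$, and $p,q\ge\frac14\|s\|^2$ for small $\sigma$. Since $\Delta=O(\sigma\|s\|)$,

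$$\rho^2=\Delta^2+(\Delta+p)(q-\Delta)=pq+\Delta(q-p)\ge\bigl(\tfrac1{16}-O(\sigma)\bigr)\|s\|^4>0 .$$

The same expression for $\rho^2$ gives

$$(\Delta+\rho)(\rho+p)=(\Delta+p)(\rho+q).$$

Here $\Delta+p=-g^{\mathrm T}s\neq0$, so $\Delta+\rho\ne0$ and

$$\gamma=\frac{\rho+p}{\rho+q}. \tag{3.3}$$

Consequently $|\gamma^{\pm1}-1|\le|p-q|/\min\{p,q\}=O(\|s\|)$. The estimate for $\tilde v=\gamma s$ follows because $\|s\|\le2\sigma$. Finally,

$$r=(g_+-g)+(1-\gamma^{-2})g,$$

where $g_+-g=s+O(\sigma\|s\|)$ and $g=O(\sigma)$ by (3.1). □

We turn to the matrices. For positive definite $M$ and a unit vector $e$, define

$$\tau(M):=\operatorname{tr}(M+M^{-1}),\qquad \nu(M,e):=e^{\mathrm T}(M+M^{-1}-2I)e .$$

Both are unchanged when $M$ is replaced by $M^{-1}$. The matrix $M+M^{-1}-2I=(M-I)M^{-1}(M-I)$ is positive semidefinite with trace $\tau-2n$. Therefore

$$\|M^{\pm1}\|\le\tau,\qquad 0\le\nu\le\tau-2n,\qquad \|(M-I)e\|^2\le\tau\nu. \tag{3.4}$$

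**Lemma 3.3.** *Let $M$ be positive definite, let $\|e\|=1$, and suppose that $\|u-e\|\le t$ and $\|w-e\|\le t$, where $t\le\frac14$. Then $M_+:=U(M;u,w)$ is positive definite, and*

$$\tau(M_+)\le(1+O(t))\,\tau(M)-\nu(M,e).$$

**Proof.** Write $\tau:=\tau(M)\geq2$ and $N:=M^{-1}$. We have $u^{\mathrm T}w\ge1-2t-t^2\ge\frac7{16}$, so $M_+$ is positive definite. Also $u^{\mathrm T}w=1+O(t)$ and $P=I-ee^{\mathrm T}+O(t)$. Taking traces in (2.1) gives

$$\operatorname{tr}M_+=\operatorname{tr}M-e^{\mathrm T}Me+1+O(t\tau).$$

By the Cauchy–Schwarz inequality,

$$\frac{\|Nw\|^2}{w^{\mathrm T}Nw}\ge\frac{w^{\mathrm T}Nw}{\|w\|^2}=e^{\mathrm T}Ne+O(t\tau).$$

Taking traces in (2.2) therefore gives

$$\operatorname{tr}M_+^{-1}\le\operatorname{tr}N-e^{\mathrm T}Ne+1+O(t\tau).$$

Add the two trace relations. □

The next lemma collects everything we need about one step. Put

$$e_k:=\frac{s_k}{\|s_k\|},\qquad \tau_k:=\tau(B_k),\qquad \nu_k:=\nu(B_k,e_k),\qquad \sigma_k:=\max\{\|x_k\|,\|x_{k+1}\|\}.$$

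**Lemma 3.4.** *Under Assumption 3.1 there are $\bar\sigma\in(0,1]$ and $C>0$ with the following properties, for either form of Iteration 2.1. If $B_k$ is positive definite, $\lambda_k$ is defined and $\|x_k\|\le\bar\sigma$, then*

$$\frac{\|x_{k+1}\|}{\|x_k\|}\le C\Bigl(\|x_k\|+|1-\lambda_k|+|\lambda_k|\,\tau_k^{3/2}\nu_k^{1/2}\Bigr). \tag{3.5}$$

*If also $\|x_{k+1}\|\le\bar\sigma$, then the rest of step $k$ is well-defined, $B_{k+1}$ is positive definite, and*

$$\tau_{k+1}\le(1+C\sigma_k)\tau_k-\nu_k, \tag{3.6}$$

$$|h_{k+1}^{\mathrm T}H_{k+1}g_{k+1}|\le C\,\tau_k^2\,\tau_{k+1}\|x_{k+1}\|. \tag{3.7}$$

**Proof.** Since $B_ks_k=-\lambda_kg_k$,

$$x_{k+1}=(x_k-g_k)+(1-\lambda_k)g_k+(I-B_k)s_k .$$

By (3.1), $x_k-g_k=O(\|x_k\|^2)$ and $g_k=O(\|x_k\|)$. By (3.4), the last term has norm at most $(\tau_k\nu_k)^{1/2}\|s_k\|$, and $\|s_k\|\le|\lambda_k|\tau_k\|g_k\|$. This proves (3.5).

Next, $g_k^{\mathrm T}s_k=-\lambda_kg_k^{\mathrm T}H_kg_k\ne0$, so Lemma 3.2 applies. It shows that $\tilde v_k/\|s_k\|$ and $r_k/\|s_k\|$ both equal $e_k+O(\sigma_k)$. Apply Lemma 3.3 to these two vectors. In the DFP form take $M=B_k$. In the BFGS form take $M=H_k$ and exchange the vectors. Since $\tau$ and $\nu$ are invariant under inversion, the result is (3.6) in both cases.

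Finally, $g_k$ is parallel to $B_ks_k$. Hence, by (3.2) and (3.4),

$$\|h_{k+1}\|=|\gamma_k^{-1}-1|\,\frac{\|B_ks_k\|}{s_k^{\mathrm T}B_ks_k}\le|\gamma_k^{-1}-1|\,\frac{\tau_k^2}{\|s_k\|}=O(\tau_k^2).$$

Together with $\|H_{k+1}\|\le\tau_{k+1}$ and $g_{k+1}=O(\|x_{k+1}\|)$, this gives (3.7). □

We can now prove Theorems 3.9 and 3.12 of [1], stated in the original variables.

**Theorem 3.5.** *Let Assumption 3.1 hold and let $\mu\in(0,1)$. There are $\varepsilon,\delta>0$ with the following property. Suppose that $\|x_0-x_*\|<\varepsilon$, that $|1-\lambda_0|<\delta$, and that*

$$\|A^{-1/2}B_0A^{-1/2}-I\|_{\mathrm F}<\delta\ \ \text{(DFP form)},\qquad \|A^{1/2}H_0A^{1/2}-I\|_{\mathrm F}<\delta\ \ \text{(BFGS form)}.$$

*Then Iteration 2.1 is well-defined, $\{\|B_k\|\}$ and $\{\|H_k\|\}$ are bounded, and*

$$\|x_{k+1}-x_*\|<\mu\|x_k-x_*\|,\qquad k=0,1,\dots .$$

*In particular $x_k\to x_*$.*

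**Proof.** As $\mu$ is arbitrary, we may assume (3.1) and $\mu\le\frac12$. By (3.5) and $\nu_k\le\tau_k-2n$, there is $\eta\in(0,\bar\sigma]$ such that the conditions

$$\|x_k\|\le\eta,\qquad|1-\lambda_k|\le\eta,\qquad\tau_k\le2n+\eta \tag{3.8}$$

imply $\|x_{k+1}\|<\mu\|x_k\|$.

Since $\tau$ is continuous and $\tau(I)=2n$, we can choose $\delta\le\eta$ so that the hypothesis gives $\tau_0\le2n+\eta/2$. Then choose $\varepsilon\le\eta$ so small that

$$(2n+\eta/2)\exp(2C\varepsilon)\le2n+\eta,\qquad C(2n+1)^3\varepsilon\le\eta/2 .$$

Now (3.8) holds at index $0$. Suppose it holds at indices $0,\dots,k$. Then $\sigma_j=\|x_j\|\le2^{-j}\varepsilon$ for $j\le k$, and $\|x_{k+1}\|\le\varepsilon$. By Lemma 3.4, step $k$ is well-defined, $B_{k+1}$ is positive definite, and

$$\tau_{k+1}\le\tau_0\exp\Bigl(C\sum_{j\le k}\sigma_j\Bigr)\le2n+\eta .$$

By (3.7), $|h_{k+1}^{\mathrm T}H_{k+1}g_{k+1}|\le\eta/2\le\frac12$. So $\lambda_{k+1}$ is defined and $|1-\lambda_{k+1}|\le\eta$.

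Thus (3.8) holds for every $k$. This gives the contraction, and (3.4) bounds the matrices. □

## 4. Q-superlinear convergence of the two iterations

The proof of Theorem 3.5 discarded the term $-\nu_k$ in (3.6). Keeping it gives Theorems 4.4 and 4.6 of [1]. No accuracy of the starting data is assumed here.

**Theorem 4.1.** *Let Assumption 3.1 hold. Suppose that either form of Iteration 2.1, started from any $x_0$, $h_0$ and positive definite $B_0$, is well-defined and satisfies*

$$\sum_{k=0}^\infty\|x_k-x_*\|<\infty. \tag{4.1}$$

*Then $\{\|B_k\|\}$ and $\{\|H_k\|\}$ are bounded, $\lambda_k\to1$, and*

$$\sum_{k=0}^\infty\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty .$$

*In particular, $\{x_k\}$ converges to $x_*$ q-superlinearly.*

**Proof.** Assume (3.1). Every $B_k$ is positive definite by (2.3). By (4.1), Lemma 3.4 applies from some index $m$ on, and $S:=\sum_{k\ge m}\sigma_k$ is finite. Iterating (3.6), and then summing it, gives

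$$\tau_k\le\bar\tau:=\tau_m\exp(CS)\quad(k\ge m),\qquad\qquad\sum_{k\ge m}\nu_k\le\tau_m+C\bar\tau S<\infty .$$

The first bound and (3.4) show that the matrices are bounded. By (3.7),

$$|1-\lambda_k^{-1}|\le C\bar\tau^3\|x_k\|\qquad(k>m),$$

so $\lambda_k\to1$. Now (3.5) gives a constant $C'$, depending on the run, such that

$$\frac{\|x_{k+1}\|}{\|x_k\|}\le C'\bigl(\|x_k\|+\nu_k^{1/2}\bigr)$$

for all large $k$. The right side is square summable. □

The runs in Theorem 3.5 satisfy (4.1). Hence both iterations are locally and q-superlinearly convergent under Assumption 3.1. The preparatory Theorems 4.3 and 4.5 of [1] are not needed, and we have not reproved them.

**Remark 4.2.** Both theorems remain true if each $B_{k+1}$ is an arbitrary convex combination of the matrices given by the DFP and BFGS forms (compare [3]). The update enters the proofs only through positive definiteness and (3.6), and both forms satisfy (3.6) with the same right side. It therefore suffices that $\tau$ is convex on positive definite matrices. This follows from $z^{\mathrm T}M^{-1}z=\max_y(2y^{\mathrm T}z-y^{\mathrm T}My)$.
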